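\documentclass[11pt]{article}
\usepackage{palatino,geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\h}{\mathrm{h}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\OK}{\mathcal{O}_K}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\gives}{\rightsquigarrow}

\title{\bf Kitaev's bound for quantum coin-flipping\\ is attained by a finite protocol}
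\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In strong coin-flipping, two parties who distrust each other try to produce a common random bit that neither can steer. Kitaev (2003) proved that in any quantum protocol some party can force a given outcome with probability at least $1/\sqrt2$. Chailloux and Kerenidis (2009) approached this value by a sequence of protocols with unboundedly many rounds. Nayak, Sikora and Tun\c{c}el (2014) searched for protocols with few rounds, and raised the possibility that such a protocol could already be optimal.

We prove that a single protocol, with finitely many messages and finite-dimensional registers, has all four cheating probabilities \emph{exactly} $1/\sqrt2$. Optimal strong coin-flipping thus has constant round complexity, in contrast with weak coin-flipping. More generally, a finite protocol realizes any four algebraic cheating probabilities in $(0,1)$ that saturate Kitaev's inequalities.

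The proof does not use weak coin-flipping. We describe protocols by matrix inequalities, reduce the existence of an optimal one to a finite-dimensional separation problem, and exclude all separating functionals by a contour integral. The argument gives no numerical bound on the number of rounds.
\end{abstract}

\tableofcontents

\section{Introduction}

Designing a quantum coin-flipping protocol is an optimization problem in which both the number of matrix variables and their sizes are unbounded. Its optimal value is known. We show that the optimum is attained.

\subsection{Quantum coin-flipping}

In Blum's problem~\cite{Blu81}, Alice and Bob exchange messages, and then each outputs a bit or aborts. Two honest players must output the same uniformly random bit. Let $P^*_{\rA,c}$ be the largest probability with which a dishonest Alice can make an honest Bob output $c$, and define $P^*_{\rB,c}$ likewise. The \emph{bias} of a \emph{strong} coin-flipping protocol is the largest of these four numbers, minus $1/2$. In \emph{weak} coin-flipping only $P^*_{\rA,0}$ and $P^*_{\rB,1}$ count.

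Quantum protocols with bias below $1/2$ were first given in~\cite{ATVY00}. Ambainis~\cite{Amb04} and Spekkens and Rudolph~\cite{SR01} reached bias $1/4$ with three messages. Kitaev~\cite{Kit03} showed that $P^*_{\rA,c}P^*_{\rB,c}\ge 1/2$, so the bias is at least $1/\sqrt2-1/2$. Chailloux and Kerenidis~\cite{CK09} came within any $\delta>0$ of this bound, and H\"anggi and Wullschleger~\cite{HW11} extended their result to the whole trade-off between the four probabilities.

Both constructions call Mochon's weak coin-flipping protocols of vanishing bias~\cite{Moc07,ACGKM16}, which have since been made explicit~\cite{ARVW25}. That subroutine is necessarily expensive. No bounded number of rounds suffices for it~\cite{Amb04}, and Miller~\cite{Mil20} proved that weak bias $\delta$ takes $\exp(\Omega(1/\sqrt\delta))$ rounds. Qiu and Gu~\cite{QG26} recently matched his bound. Their protocol yields strong coin-flipping within $\delta$ of optimal in $\exp(O(1/\sqrt\delta))$ rounds.

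\subsection{Search for optimal protocols}

Nayak, Sikora and Tun\c{c}el~\cite{NST14} pointed out that nothing known prevents a strong coin-flipping protocol with few rounds from being optimal. They examined more than $10^{16}$ protocols of up to six rounds, drawn from a family based on bit-commitment~\cite{NS03}, and found none with bias below $1/4$. They later proved that a protocol in their family saturates both of Kitaev's inequalities only if a player can cheat perfectly~\cite{NST15}.

We search among all protocols. Four numbers that saturate Kitaev's inequalities can be viewed as a point in the plane together with a line through it, which we call a \emph{flag}. We define moves on weighted collections of flags, and more generally on matrices. A protocol is a sequence of moves that turns the desired flag into two special flags representing the outcomes. This is a relative of the point games of Kitaev and Mochon~\cite{Moc07}, with two differences. We track all four cheating probabilities together, and no move may lose anything against Kitaev's inequalities.

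The second requirement forbids the usual device of discarding a small remainder at a small cost in bias. Three ingredients take its place.
\begin{itemize}
\item Moves along a line, or about a point, conserve a quantity that every optimal protocol has to change. We overcome this with a construction on non-commuting $2\times2$ matrices.
\item We show that every flag defined over a given number field can be traded, exactly, for flags from one finite set. Expansions in a Pisot base provide the finiteness.
\item If no protocol existed, a separating functional would then exist, and it would be operator concave along two families of lines. We continue it analytically and obtain a contradiction from the residue theorem.
\end{itemize}

\subsection{The results}

\begin{theorem}\label{thm:fair}
There is a strong coin-flipping protocol, with finitely many messages and finite-dimensional registers, for which
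\[ P^*_{\rA,0}=P^*_{\rA,1}=P^*_{\rB,0}=P^*_{\rB,1}=\frac1{\sqrt2}\enspace. \]
\end{theorem}

This is a special case of a statement that also covers unbalanced coins.

\begin{theorem}\label{thm:main}
Let $z_0,z_1,y_0,y_1\in(0,1)$ be algebraic numbers with $z_0y_0+z_1y_1=1$. There is a protocol, with finitely many messages and finite-dimensional registers, in which honest players both output $c$ with probability $z_cy_c$, and
\[ P^*_{\rB,c}=z_c,\qquad P^*_{\rA,c}=y_c,\qquad\text{for } c\in\{0,1\}. \]
\end{theorem}

So the rounds, communication and memory needed to come within $\delta$ of Kitaev's bound are all bounded independently of $\delta$. The obstruction in~\cite{NST15} does not extend to general protocols. Taking $y_0=z_1=\frac12+\delta$ and $z_0=y_1=1/(1+2\delta)$, with $\delta$ rational, gives a new proof of Mochon's theorem on weak coin-flipping.

Our proof uses a separation argument, and we do not exhibit the protocol or bound its size. The theorem does guarantee that an exhaustive search halts: for each length and size, the existence of a suitable sequence of moves is a semialgebraic condition, which Tarski's procedure decides. We make no claim about the conjecture in~\cite{NST14} that their particular family has bias at least $1/4$.

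\paragraph{Organization of the paper.}
Section~\ref{sec:background} states the classical results we use. Section~\ref{sec:protocols} defines the moves and the protocols they describe. Section~\ref{sec:flags} studies flags, and Section~\ref{sec:finite} reduces them to a finite set. We treat the dual problem in Section~\ref{sec:dual} and prove Theorem~\ref{thm:main} in Section~\ref{sec:proof}. Section~\ref{sec:conclusions} lists open problems. Four longer proofs appear in the appendices.

\section{Background and notation}\label{sec:background}

\subsection{Linear algebra}

Our matrices are real, though they may act on complex spaces. Positive semidefinite (PSD) matrices are symmetric, and $\inner{P}{P'}=\tr(P^\T P')$. The standard basis vectors are $e_j$. For a PSD matrix $P$ and a vector $\chi$ with $\chi^\T P\chi>0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
P\succeq \frac{P\chi\chi^\T P}{\chi^\T P\chi}\enspace.
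\end{equation}
For symmetric $E,E'$ and numbers $a<b$, put
\begin{equation}\label{eq:two}
P_a=\frac{bE'-(1-b)E}{b-a},\qquad P_b=\frac{(1-a)E-aE'}{b-a}\enspace.
\end{equation}
Then $E=aP_a+bP_b$ and $E'=(1-a)P_a+(1-b)P_b$.

\subsection{Convex analysis}

\begin{theorem}[M.~Riesz; see~\cite{Akh65}]\label{thm:riesz}
Let $\calV_0$ be a subspace and $\calC$ a convex cone in a real vector space $\calV$, with $\calV=\calV_0+\calC$. Every linear functional on $\calV_0$ that is nonnegative on $\calC\cap\calV_0$ extends to one on $\calV$ that is nonnegative on $\calC$.
\end{theorem}

A function $f:(0,1)\to\R$ is \emph{operator concave} if
\[ f(\lambda A+(1-\lambda)B)\succeq\lambda f(A)+(1-\lambda)f(B) \]
for $\lambda\in[0,1]$ and all symmetric $A,B$ with spectra in $(0,1)$. The inequality for Hermitian matrices follows by representing them as real matrices of twice the size.

\begin{theorem}[Kraus, Bendat--Sherman; see~{\cite[Section~V.4]{Bha97}}]
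If $f$ is operator concave on $(0,1)$, there is a finite positive measure $m$ on $[-2,2]$ such that, with $\omega=w-\frac12$,
\begin{equation}\label{eq:rep}
f(w)=f(\tfrac12)+f'(\tfrac12)\,\omega-\int\frac{\omega^2}{1-\kappa\omega}\,dm(\kappa)\enspace.
\end{equation}
\end{theorem}

Hence $f$ extends holomorphically to $\Omega=(\C\setminus\R)\cup(0,1)$. The second divided difference of the integrand at three points of $(0,1)$ is $\prod_i(1-\kappa\omega_i)^{-1}\ge1/8$. So for each open interval $J\subseteq(0,1)$ there is a constant $C_J$, independent of $f$, with
\begin{equation}\label{eq:harnack}
|f(\tfrac12)|+|f'(\tfrac12)|+m([-2,2])\le C_J\sup_J|f|\enspace.
\end{equation}

\subsection{Number fields}

Throughout, $K\subset\R$ is a number field containing $\sqrt2$ and the four numbers in Theorem~\ref{thm:main}. Its ring of integers $\OK$ contains the unit $\sqrt2-1$ and is dense in $\R$. Only finitely many elements of $\OK$ have all their conjugates below a given bound in modulus.

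By Pisot's theorem~\cite[Chapter~I]{Sal63}, some $\beta\in\OK$ with $\beta>1$ satisfies $|\iota(\beta)|<1$ for every embedding $\iota:K\to\C$ other than the inclusion. Passing to a power, we fix such a $\beta$ with $\beta>9$.

\section{Coin-flipping protocols}\label{sec:protocols}

\subsection{Strong coin-flipping}

We use the standard model, as in~\cite{NST14}. The players start in a product state and exchange registers on a fixed finite schedule, applying local unitaries in between. Finally each measures and outputs $0$, $1$ or ``abort''. Honest players never abort and always agree. A dishonest player may use any private space and any operations.

\begin{theorem}[Kitaev~\cite{Kit03}; see~\cite{ABDR04,GW07}]\label{thm:kitaev}
If honest players output $c$ with probability $p_c$, then $P^*_{\rA,c}P^*_{\rB,c}\ge p_c$.
\end{theorem}

\subsection{A family of protocols}

A \emph{triple} $Q=(Q_\h,Q_0,Q_1)$ consists of three symmetric matrices of one size. Operations and inequalities on triples are componentwise. A \emph{configuration} is a pair $(Q,R)$ of PSD triples of the same size, and its \emph{weight} is $\inner{Q_\h}{R_\h}$.

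The matrix $Q_\h$ describes honest Alice, in the manner of Gutoski and Watrous~\cite{GW07}. The matrix $Q_c$ is a dual solution that limits how often she can be made to output $c$. The triple $R$ does the same for Bob.

\begin{definition}[Moves]
The following moves are allowed from $(Q,R)$.
\begin{itemize}
\item \emph{Alice's message:} pass to $(Q',R\otimes\id_M)$, where $Q'$ is a PSD triple with $\tr_M Q'=Q$.
\item \emph{Bob's message:} pass to $(Q\otimes\id_M,R')$, where $R'$ is a PSD triple with $\tr_M R'=R$.
\item \emph{Reduction:} pass to a configuration $(Q',R')$ of the same weight such that, for some matrices $L,N$,
\[ Q\succeq LQ'L^\T,\qquad R\succeq NR'N^\T,\qquad N^\T L=\id. \]
\end{itemize}
We write $C\Rightarrow C'$ if finitely many moves lead from $C$ to $C'$.
\end{definition}

The rules are symmetric in the two players and in the two outcomes. We use the mirror images of our lemmas without further proof.

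For $\lambda>0$ put $\lambda(Q,R)=(\lambda Q,R)$. Reductions lead from this configuration to $(Q,\lambda R)$ and back. They also remove direct summands of weight zero.

If $C\Rightarrow C'$, then $\lambda C\Rightarrow\lambda C'$ and $C\oplus C''\Rightarrow C'\oplus C''$. For the latter, extend a reduction by the identity. Extend a message by tensoring the sender's triple in $C''$ with $e_1e_1^\T$, and then restore $C''$ by the reduction $L=N=\id\otimes e_1$.

\begin{definition}[Flags]
A \emph{flag} is a tuple $x=(z_0,z_1;y_0,y_1)$ of nonnegative numbers with $z_0y_0+z_1y_1=1$. We identify it with the $1\times1$ configuration $((1,z_0,z_1),(1,y_0,y_1))$. The \emph{final flags} are $\mathsf f_0=(1,0;1,0)$ and $\mathsf f_1=(0,1;0,1)$.
\end{definition}

\begin{proposition}\label{prop:protocol}
Suppose $x=(z_0,z_1;y_0,y_1)$ has positive entries and $x\Rightarrow p_0\mathsf f_0\oplus p_1\mathsf f_1$. Then there is a finite protocol with honest probabilities $z_cy_c$ and cheating probabilities $P^*_{\rB,c}=z_c$, $P^*_{\rA,c}=y_c$.
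\end{proposition}

We prove this in Appendix~\ref{app:protocol}.

\subsection{Basic transitions}

\begin{lemma}\label{lem:basic}
The following transitions are possible, all matrices being PSD.
\begin{itemize}
\item \emph{Split:} $(\sum_jQ^j,R)\Rightarrow\bigoplus_j(Q^j,R)$.
\item \emph{Merge:} $(P\otimes Q,P'\otimes R)\Rightarrow\inner{P}{P'}\,(Q,R)$, for single matrices $P,P'$.
\item \emph{Superpose:} if $Q$ is block diagonal and $\bar R$ is the corresponding block diagonal part of $R$, then $(Q,\bar R)\Rightarrow(Q,R)$.
\end{itemize}
\end{lemma}

\begin{proof}
A split is the message $Q'=\sum_jQ^j\otimes e_je_j^\T$.

To merge, we may assume $\lambda=\inner{P}{P'}>0$. Write $P'=\tr_M\chi\chi^\T$. A message from Bob gives $(\tilde P\otimes Q,\chi\chi^\T\otimes R)$, where $\tilde P=P\otimes\id_M$. By~\eqref{eq:cs}, this reduces to $(\lambda Q,R)$ with $L=\lambda^{-1}\tilde P\chi\otimes\id$ and $N=\chi\otimes\id$.

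Finally, $\bar R$ is the average of $\Sigma R\Sigma$ over the matrices $\Sigma$ that equal $\pm\id$ on each block. Split accordingly, reduce each summand with $L=N=\Sigma$, and merge the copies.
\end{proof}

A \emph{mixture} is a finite nonnegative combination of flags, regarded as a direct sum. Splitting and merging show that it does not matter how copies of a flag are grouped. We write $C\gives C'$ if $C\Rightarrow C'\oplus\phi$ for some mixture $\phi$ of final flags. We call $C$ \emph{good} if $C\gives0$. Our aim is to show that the flag in Theorem~\ref{thm:main} is good.

The next lemma is a two-sided version of the matrix transitions in~\cite{Moc07,ACGKM16}.

\begin{lemma}\label{lem:segment}
Let $C(t)=((1-t)Q^0+tQ^1,R)$, $t\in[0,1]$, be a segment of configurations.
\begin{enumerate}
\item[(a)] Let $T=\Diag(t_i)$ with $t_i\in[0,1]$, and let $\psi$ be a vector with no zero entry. Suppose PSD matrices $P_j$ and numbers $t'_j\in[0,1]$ satisfy
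\[ \sum_jt'_jP_j\preceq T,\qquad\sum_j(1-t'_j)P_j\preceq\id-T,\qquad\sum_j\psi^\T P_j\psi=\|\psi\|^2. \]
Then $\bigoplus_i\psi_i^2\,C(t_i)\Rightarrow\bigoplus_j(\psi^\T P_j\psi)\,C(t'_j)$.
\item[(b)] Let $0\le a<m<b\le1$ and $0<t<1$. Then for some $\eps,p_a,p_b>0$,
\[ C(m)\oplus\eps\,C(t)\Rightarrow p_aC(a)\oplus p_bC(b). \]
\end{enumerate}
\end{lemma}

Note that in (b) the number $t$ need not lie between $a$ and $b$.

\begin{proof}
(a) Move the weights to Bob's triple and superpose. This gives
\[ \big((\id-T)\otimes Q^0+T\otimes Q^1,\ \psi\psi^\T\otimes R\big). \]
Both matrix inequalities are tight at $\psi$, since their sum is. So a reduction lowers Alice's triple to $\sum_jP_j\otimes((1-t'_j)Q^0+t'_jQ^1)$. Split over $j$ and merge in each summand.

(b) Take $T=\Diag(m,t)$, $\psi=(1,\sqrt\eps)$ and $\chi=(-\sqrt\eps,1)$. Fix $\kappa>0$ with $\kappa m\le t$ and $\kappa(1-m)\le1-t$, and put
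\[ E=T-(t-\kappa m)\chi\chi^\T,\qquad E'=\id-T-(1-t-\kappa(1-m))\chi\chi^\T. \]
At $\eps=0$ the matrices~\eqref{eq:two} are positive multiples of $\Diag(1,\kappa)$. They stay positive definite for small $\eps$, and (a) applies because $\chi\perp\psi$.
\end{proof}

\subsection{An example: pairs that end the protocol}

Let $0<\sigma<1$. Suppose positive definite matrices $Z_0,Z_1$ and vectors $g_0,g_1$ satisfy
\[ Z_0b_0=g_0,\quad Z_1b_1=g_1,\qquad\text{where}\quad b_0=g_0+g_1,\quad b_1=\sigma g_0+g_1. \]
These data define a \emph{$\sigma$-block}, namely the configuration
\[ Q=(\id,Z_0,Z_1),\qquad R=\big(\sigma b_0g_0^\T+b_1g_1^\T,\ \sigma b_0b_0^\T,\ b_1b_1^\T\big). \]
Here $R_\h=\sigma b_0b_0^\T+(1-\sigma)g_1g_1^\T$ is PSD. The \emph{charge} of the block is $g_0^\T g_1$.

\begin{lemma}\label{lem:pair}
If $C$ and $C'$ are $\sigma$-blocks of positive and negative charge, then $C\oplus\lambda C'$ is good for some $\lambda>0$.
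\end{lemma}

\begin{proof}
Scale the vectors of $C'$ so that the charges cancel. Superposing gives the $\sigma$-block defined by the direct sums of the data. Its vectors $g_0,g_1$ are nonzero and orthogonal.

Let $u_c=g_c/\|g_c\|$. Applying~\eqref{eq:cs} to $Z_c$ and $b_c$ gives $Z_c\succeq u_cu_c^\T$. Since $R_\h$ is supported on the span of $u_0,u_1$, we may lower $Q$ to $(1,1,0)u_0u_0^\T+(1,0,1)u_1u_1^\T$, and then split.

We have $R_\h u_c=R_cu_c$ and $p_c:=u_c^\T R_\h u_c>0$. By~\eqref{eq:cs}, the summand indexed by $c$ reduces to $p_c\mathsf f_c$, using $L=u_c$ and $N=R_\h u_c/p_c$ and then rescaling.
\end{proof}

Let $\Delta=\{z\in(0,1)^2:z_0+z_1>1\}$ and $\sigma(z)=(1/z_0-1)(1/z_1-1)$. If $\sigma(z)\in(0,1)$, the scalars $Z_c=z_c$, $g_0=1$, $g_1=1/z_0-1$ define a $\sigma(z)$-block whose charge has the sign of $1-z_0$. It is a positive multiple of the flag $G(z)=(z;y)$ determined by
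\[ z_0y_0=\frac{1-z_1}{2-z_0-z_1}\enspace. \]
For $z\in\Delta$, put $z^*=z/(z_0+z_1-1)$. Both entries of $z^*$ exceed $1$, and $\sigma(z^*)=\sigma(z)\in(0,1)$. Substitution shows that if $G(z)=(z;y)$, then $G(z^*)=(z^*;1-y_0,1-y_1)$.

Let $\tilde G(y)$ be defined like $G$, with the players exchanged. By Lemma~\ref{lem:pair}, for $z,y\in\Delta$ and suitable $\lambda,\lambda'>0$,
\begin{equation}\label{eq:pairs}
G(z)+\lambda\,G(z^*)\quad\text{and}\quad\tilde G(y)+\lambda'\,\tilde G(y^*)\quad\text{are good.}
\end{equation}

\section{The geometry of flags}\label{sec:flags}

\subsection{Points, lines and fibres}

We view a flag $(z;y)$ as the \emph{point} $z$ on the \emph{line} $\{z':y_0z'_0+y_1z'_1=1\}$. Let $X$ be the set of flags with positive entries. The others are \emph{boundary flags}.

A \emph{fibre} is the set of flags in $X$ with a given line, or with a given point. We parameterize each fibre by $w=z_0y_0\in(0,1)$. Together with its two boundary ends, a fibre is a segment as in Lemma~\ref{lem:segment} or its mirror image. In particular, a flag splits into any two flags that lie on opposite sides of it in a fibre, ends included.

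We also use the coordinates
\[ u=1/z_0,\quad a=z_1/z_0\quad\text{for points},\qquad v=1/y_1,\quad b=y_0/y_1\quad\text{for lines}. \]
The line $(v,b)$ has equation $z_1=v-bz_0$, and incidence reads $a+b=uv$. Thus $X$ is the connected set $\{(u,v,a):u,v>0,\ 0<a<uv\}$.

A \emph{$K$-point} or \emph{$K$-line} has its coordinates in $K$. For a positive integer $D$, a \emph{$D$-point} has $u\in\OK$ and $a\in D^{-1}\OK$, and a \emph{$D$-line} has $v,b\in D^{-1}\OK$. A \emph{$K$-flag} is a flag in $X$ consisting of a $K$-point and a $K$-line. A \emph{$K$-fibre} is the fibre of a $K$-point or of a $K$-line. We define $D$-flags and $D$-fibres in the same way. In both cases these flags are dense in $X$ and in each of the corresponding fibres.

We write $\calN$ for the union of all $K$-fibres.

\begin{lemma}\label{lem:path}
\begin{enumerate}
\item[(a)] Two flags in a compact subset of $X$, at a small distance $d$, are joined by four steps along fibres, each of length $O(\sqrt d)$. If both are $K$-flags, or both are $D$-flags, so are the intermediate flags.
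\item[(b)] A nonempty open subset of $X$ that contains every fibre it meets is all of $X$.
\item[(c)] Suppose a set $Y$ contains all $K$-flags in some nonempty open set, and contains every $K$-fibre in which it has three flags. Then $Y$ contains every $K$-fibre. The same holds with $D$ in place of $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let the flags be $(u,v,a)$ and $(u',v',a')$, and put $\delta=a'-a-v(u'-u)$. If $\delta=0$, change $u$ to $u'$ along the line, and then $v$ to $v'$ about the point. Otherwise choose a power $r$ of $\sqrt2-1$ with $\sqrt{|\delta|}\le r\le3\sqrt{|\delta|}$. Change $u$ to $u'-r$, then $v$ to $v+\delta/r$, then $u$ to $u'$, then $v$ to $v'$. The total change in $a$ is $v(u'-u)+\delta$, as required. Since $r$ is a unit, no new denominators appear.

(b) By (a) the set is also closed, and $X$ is connected.

(c) Let $O$ be the union of the open sets whose $K$-flags all lie in $Y$. If a fibre meets $O$, so do all nearby fibres of the same kind. The $K$-fibres among them lie in $Y$, so the original fibre lies in $O$. By (b), $O=X$.
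\end{proof}

We often \emph{split along} a path given by (a). This means splitting each flag on it into the next one and the reflection of the next one, in the coordinate $u$ or $v$ that changes. The reflections are again $K$-flags or $D$-flags. For short steps, at least a third of the weight goes forward each time.

\begin{lemma}\label{lem:live}
Let $x\in\calN$, and let $x_0$ be a $K$-flag.
\begin{enumerate}
\item[(a)] We have $x_0\Rightarrow\pi$ for some mixture $\pi$ on $\calN$ in which $x$ occurs.
\item[(b)] The flag $x$ occurs in some good mixture on $\calN$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case we apply Lemma~\ref{lem:path}(c) to the set $Y$ of flags with the stated property.

(a) By splitting, $Y$ contains every $K$-fibre it meets. By Lemma~\ref{lem:path}(a) it therefore contains the $K$-flags near $x_0$.

(b) By Lemma~\ref{lem:segment}(b), $Y$ contains every $K$-fibre in which it has two flags. It suffices to find two flags of $Y$ on each $K$-line $y\in\Delta$ with $y_0\ne y_1$. One is $\tilde G(y)$, by~\eqref{eq:pairs}.

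For the other, consider the points $z=(w/y_0,(1-w)/y_1)$ with $1-y_1<w<y_0$. They lie in $\Delta$. By the intermediate value theorem, one of them satisfies
\[ w(1-z_0)=(1-w)(1-z_1), \]
which says that $(z;y)=G(z)$. Its partner in~\eqref{eq:pairs} lies on the $K$-line $(1-y_0,1-y_1)$, so $G(z)\in Y$. At the flag $\tilde G(y)$ the two sides of the displayed equation are $\kappa/y_0$ and $\kappa/y_1$, with $\kappa=w(1-w)(y_0+y_1-1)>0$. Hence the two flags are different.
\end{proof}

\subsection{Removing boundary flags}

The function $(1-z_0)(1-y_1)$ is affine on every fibre and vanishes on the final flags. It is positive at the flag of Theorem~\ref{thm:main}, so transitions within fibres cannot suffice.

When $y_0=0$, however, a reduction may lower $z_0$ freely. This decreases the function if $y_1>1$. We are then left with a boundary flag that is not final, and the next lemma removes it.

\begin{lemma}[Removal]\label{lem:removal}
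Let $(p,\zeta)\in\Delta\cap K^2$. There are mixtures $\nu,\nu'$ on $\calN$ such that
\[ (z_0,\zeta;0,1/\zeta)+\nu\gives\nu'\qquad\text{for every } z_0\ge p. \]
The same holds with the players, the outcomes, or both, exchanged.
\end{lemma}

We call these boundary flags \emph{removable}. It is essential that $\nu$ and $\nu'$ do not depend on $z_0$. The proof is in Appendix~\ref{app:removal}.

\section{Reduction to finitely many flags}\label{sec:finite}

We first send almost all the weight of a flag to a fixed finite set.

\begin{lemma}\label{lem:circuit}
There are an integer $D_0$, a $D_0$-flag $o$, an open neighbourhood $V$ of $o$, and a finite set $A$ of $K$-flags and removable flags, with the following property. For each multiple $D$ of $D_0$ there is a finite set $\Psi_D$ of flags $\tilde G(y)$, on $D$-lines $y\in\Delta$, such that for every $x\in V$ at a $D$-point and every $\eps>0$,
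\[ x\Rightarrow\alpha+\rho,\qquad\text{with $\alpha$ on $A$, and $\rho$ on $\Psi_D$ of weight below $\eps$}. \]
For each $x\in V$ at a $K$-point, the same conclusion holds for some $D$ that depends only on $x$.
\end{lemma}

The proof is in Appendix~\ref{app:circuit}. We now eliminate the remainder $\rho$.

For a finite set $S\subset\calN$, write $\mu\geqslant_S\nu$ if $\mu+\alpha\gives\nu+\alpha'$ for some mixtures $\alpha,\alpha'$ on $S$.

\begin{theorem}\label{thm:finite}
There is a finite set $S\subset\calN$ such that $x\geqslant_S0$ and $0\geqslant_Sx$ for every $x\in\calN$.
\end{theorem}

\begin{proof}
Let $S$ consist of $o$, the $K$-flags in $A$, and the supports of the mixtures that Lemma~\ref{lem:removal} provides for the other flags in $A$. Then $\alpha\geqslant_S0$ for every mixture $\alpha$ on $A$.

Fix a multiple $D$ of $D_0$. Write $\mu\gtrsim\nu$ if $\mu\geqslant_S\nu+\rho$ for mixtures $\rho$ on $\Psi_D$ of arbitrarily small weight. Both $\geqslant_S$ and $\gtrsim$ are transitive, contain $\gives$, and respect sums and positive multiples. Call $x$ \emph{neutral} for such a relation if it holds between $x$ and $0$ in both directions.

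For either relation, a fibre with three neutral flags consists of neutral flags. Indeed, any flag of the fibre can be produced by splitting the middle one, with an outer one as by-product. It can be absorbed by Lemma~\ref{lem:segment}(b).

Let $x$ be a $D$-flag near $o$. Lemma~\ref{lem:circuit} gives $x\gtrsim0$. Splitting along a path from $o$ produces a multiple of $x$ together with $D$-flags in $V$, so also $0\gtrsim x$. By Lemma~\ref{lem:path}(c), every flag on a $D$-line is neutral for $\gtrsim$.

Write $\Psi_D=\{x_1,\dots,x_k\}$. The map $y\mapsto y^*$ is $(v,b)\mapsto(1+b-v,b)$, which preserves $D$-lines. So by~\eqref{eq:pairs} each $x_j$ has a partner $\pi_j$, a multiple of a flag on a $D$-line, with $x_j+\pi_j$ good. For any flag $x$ on a $D$-line we have
\[ x\geqslant_S\rho,\qquad 0\geqslant_S\pi_j+\rho_j,\qquad 0\geqslant_Sx_j+\rho'_j, \]
with remainders on $\Psi_D$ that are as small as we wish. When they are small enough, the linear system
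\[ \rho+\sum_j\rho_j+\sum_j\lambda_j(x_j+\rho'_j)=\sum_jx_j \]
has a solution with every $\lambda_j$ close to $1$. Adding the relations with these coefficients gives
\[ x\geqslant_S\sum_j(x_j+\pi_j)\geqslant_S0. \]
In particular this holds for the flags of $\Psi_D$, so $\gtrsim$ coincides with $\geqslant_S$.

Every $K$-line is a $D$-line for some multiple $D$ of $D_0$, so its flags are neutral for $\geqslant_S$. The fibre of a $K$-point contains three such flags, so it is neutral too.
\end{proof}

\section{The dual problem}\label{sec:dual}

\begin{definition}[Monotone]
A \emph{monotone} is a function $F:\calN\to\R$, extended linearly to mixtures, such that $F(\mu)\ge F(\nu)$ whenever $\mu\gives\nu$ for mixtures $\mu,\nu$ on $\calN$.
\end{definition}

Monotones play the role that separately operator monotone functions have in Kitaev's theory of weak coin-flipping~\cite{Moc07}. Let $U\subset X$ be the open set of flags whose four entries are below $1$. This section proves the following.

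\begin{theorem}\label{thm:dual}
If $F$ is a monotone and $F(x_0)\le0$ for some $K$-flag $x_0\in U$, then $F=0$.
\end{theorem}

\subsection{Regularity of monotones}

Let $\calF$ be the set of continuous functions on $X$ that are operator concave in $w$ on every fibre. No regularity was assumed of a monotone, so we have to derive it.

\begin{lemma}\label{lem:regular}
Every monotone is the restriction of a function in $\calF$.
\end{lemma}

\begin{proof}
Let $f$ be the restriction of the monotone $F$ to a $K$-fibre. Let $T=\lambda T'+(1-\lambda)T''$, where $T',T''$ have spectra in $(0,1)$, and work in an eigenbasis of $T$. Apply Lemma~\ref{lem:segment}(a), taking for the $P_j$ the spectral projections of $T'$ and $T''$, scaled by $\lambda$ and $1-\lambda$. This gives
\[ \psi^\T f(T)\psi\ge\psi^\T\big(\lambda f(T')+(1-\lambda)f(T'')\big)\psi \]
for a dense set of $\psi$. So $f$ is operator concave.

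Next let $x\in V$ be a $K$-flag. Apply Lemma~\ref{lem:circuit}, and then Lemma~\ref{lem:removal} to the boundary flags in $A$. We get $F(x)\ge-C-\eps\max_{\Psi_D}|F|$, where $C$ does not depend on $x$ because $A$ is finite. Letting $\eps\to0$ shows that $F+C\ge0$ on the $K$-flags in $V$. Splitting along a path from $o$ then gives $F(x)+C\le3^4(F(o)+C)$ for $K$-flags $x$ near $o$.

Let $O$ be the set of flags having a neighbourhood on whose $K$-flags $F$ is bounded. It is open and contains $o$. If a fibre meets $O$, then $F$ is uniformly bounded on a common interval of $w$ in all nearby $K$-fibres. By~\eqref{eq:rep} and~\eqref{eq:harnack}, the whole fibre lies in $O$. Hence $O=X$ by Lemma~\ref{lem:path}(b).

By concavity, $F$ is now Lipschitz along $K$-fibres, locally uniformly. By Lemma~\ref{lem:path}(a), it is locally H\"older continuous on the $K$-flags, so it extends from them continuously to $X$. The extension agrees with $F$ on each $K$-fibre, since both are continuous there. It is operator concave on the other fibres by passage to the limit.
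\end{proof}

\subsection{A five-point inequality}

Functions in $\calF$ satisfy inequalities along curves other than fibres. Fix $c_0,c_1>0$ and $0<r_1<q_1<r_2<q_2<1$, and put
\[ P_0(t)=t(t-q_1)(t-q_2),\qquad P_1(t)=(1-t)(t-r_1)(t-r_2),\qquad P=P_0+P_1. \]
The cubics $P_0,P_1$ have equal signs on the three \emph{arcs}
\[ J_1=(0,r_1),\qquad J_2=(q_1,r_2),\qquad J_3=(q_2,1), \]
namely $+$, $-$ and $+$. For $t$ in an arc, let $x(t)\in X$ be the flag with
\[ z(t)=(c_0t,\ c_1(1-t)),\qquad y(t)=\left(\frac{(t-q_1)(t-q_2)}{c_0P(t)},\ \frac{(t-r_1)(t-r_2)}{c_1P(t)}\right). \]
Its parameter is $w(t)=P_0(t)/P(t)$.

\begin{lemma}\label{lem:five}
Take $t_1\in J_1$, $t_2<t_3<t_4$ in $J_2$, and $t_5\in J_3$. Put $\Pi(t)=\prod_j(t-t_j)$ and $\lambda_j=|P(t_j)/\Pi'(t_j)|$. Then for every $F\in\calF$,
\[ \lambda_3F(x(t_3))\ge\sum_{j\ne3}\lambda_jF(x(t_j)). \]
\end{lemma}

We prove this in Appendix~\ref{app:five}. To use it, we move $x(t_2)$ and $x(t_4)$ towards good boundary flags, and $x(t_1)$ and $x(t_5)$ towards removable ones. We then shrink the outer arcs, so that the cost of removal disappears.

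\subsection{Positivity of monotones}

\begin{lemma}\label{lem:positive}
The continuous extension of a monotone $F$ is nonnegative on $U$.
\end{lemma}

\begin{proof}
For $0<q<\tau<r<1$, let $\bar x$ be the flag with
\[ z=\Big(\frac\tau r,\ \frac{1-\tau}{1-q}\Big),\qquad w=\frac{\tau-q}{r-q}\enspace. \]
Every flag in $U$ has this form. Indeed, $k=(z_0-w)/(1-w)$ and $k'=(z_1-1+w)/w$ lie in $(0,1)$, and we can take $r=(1-k')/(1-kk')$, $q=kr$ and $\tau=q+w(r-q)$. By continuity it suffices to prove $F(\bar x)\ge0$ when $q$ and $r$ are rational.

We need two estimates near the boundary. We prove each on $K$-fibres; it extends to the other fibres by continuity.
\begin{itemize}
\item[(i)] Suppose $z_0=1$ and $w>\frac12$. Split $x$ about its point into the flag $x^\circ$ with parameter $\frac12$ and the end $(1,z_1;1,0)$. The end reduces to $\mathsf f_0$, so $F(x)\ge2(1-w)F(x^\circ)$.
\item[(ii)] Suppose $y_1=1-q$, $y_0>1$ and $w<\frac12$. Split $x$ along its line into the flag $x^\circ$ with parameter $\frac12$ and the end $(0,1/(1-q);y_0,1-q)$. Lemma~\ref{lem:removal} gives $F(x)\ge2wF(x^\circ)-C$, with $C\ge0$ independent of $y_0$ and $w$.
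\end{itemize}
Both estimates also hold with the outcomes exchanged, and with $r$ in place of $1-q$.

Fix a small $\theta>0$. For $\eta>0$ much smaller, choose
\begin{gather*}
c_0=\frac1r-\eta,\qquad c_1=\frac1{1-q}-\eta,\qquad t_2=1-\frac1{c_1},\qquad t_3=\tau,\qquad t_4=\frac1{c_0},\\
r_1=\theta,\qquad q_1=t_2-\eta,\qquad r_2=t_4+\eta,\qquad q_2=1-\theta.
\end{gather*}
Let $\eta\to0$. The flag $x(t_4)$ has $z_0=1$, its parameter tends to $1$, and its entry $z_1$ has a positive limit. So $\liminf F(x(t_4))\ge0$ by (i). Symmetrically, $\liminf F(x(t_2))\ge0$.

At $t=0$ the function $1/y_1(t)$ has value $c_1$ and derivative $c_1(q_1q_2/(r_1r_2)-1)$. For small $\theta$ this derivative has a positive limit. So we can choose $t_1\in J_1$, tending to $0$, with $y_1(t_1)=1-q$. Then $w(t_1)\to0$ and $y_0(t_1)\to q(1-\theta)/\theta>1$. By (ii), $\liminf F(x(t_1))\ge-C$. Choose $t_5\to1$ symmetrically, with $y_0(t_5)=r$.

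At $\eta=0$, Lemma~\ref{lem:five} therefore gives
\[ \lambda_3F(x(\tau))\ge-C(\lambda_1+\lambda_5), \]
with $C$ independent of $\theta$. Now $\Pi$ has the roots $0,q,\tau,r,1$, while $P(0)=\theta r$ and $P(1)=\theta(1-q)$. So $\lambda_1,\lambda_5=O(\theta)$. As $\theta\to0$ we have $P(\tau)\to-\tau(1-\tau)(r-q)\ne0$ and $x(\tau)\to\bar x$. Hence $F(\bar x)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
By Lemma~\ref{lem:positive}, $F(x_0)=0$. A zero of $F$ in $U$ is a local minimum on both fibres through it. As $F$ is concave and analytic on these fibres, it vanishes on them. By Lemma~\ref{lem:path}(a), $F$ vanishes near $x_0$. By analyticity again, the interior of the zero set contains every fibre it meets. So it is $X$, by Lemma~\ref{lem:path}(b).
\end{proof}

\section{An optimal protocol}\label{sec:proof}

We run the protocol in many small steps with the help of a catalyst, an idea from the Kitaev--Mochon theory~\cite{Moc07}. There the catalyst is absorbed at a small cost in bias. Theorem~\ref{thm:finite} lets us dispose of it at no cost.

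\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x_0=(z_0,z_1;y_0,y_1)$, a $K$-flag in $U$. Take $S$ from Theorem~\ref{thm:finite}. By Lemma~\ref{lem:live}(b), some good mixture $\gamma$ on $\calN$ has support containing $S\cup\{x_0\}$. Enlarge $S$ to be that support; Theorem~\ref{thm:finite} remains true.

Let $\calV$ be the space of finite real combinations of flags in $\calN$, with subspace $\R^S$. Consider the convex cone
\[ \calC=\{\mu-\nu:\ \mu\gives\nu,\ \text{ where $\mu,\nu$ are mixtures on }\calN\}. \]
Theorem~\ref{thm:finite} gives $\calV=\R^S+\calC$.

We claim that $x_0$ is an interior point of $\calC\cap\R^S$ in $\R^S$. Otherwise some nonzero functional on $\R^S$ is nonnegative on $\calC\cap\R^S$ and nonpositive at $x_0$. By Theorem~\ref{thm:riesz} it extends to a monotone, which contradicts Theorem~\ref{thm:dual}.

So $x_0-\eta\gamma$ is also an interior point, for some $\eta>0$. Choose finitely many transitions $\mu_k\gives\nu_k$ on $\calN$ such that the convex hull of the differences $\mu_k-\nu_k$ contains a neighbourhood of $x_0-\eta\gamma$ in $\R^S$. By Lemma~\ref{lem:live}(a), $x_0\Rightarrow\pi$ for a mixture $\pi$ on $\calN$ whose support contains that of every $\mu_k$. By Theorem~\ref{thm:finite}, $\pi+\alpha\gives\alpha'$ for some mixtures $\alpha,\alpha'$ on $S$.

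Put $\tau=(\eta\gamma-\eps\alpha')+\eps\alpha$. For small $\eps>0$, the combination $\eta\gamma-\eps\alpha'$ is a mixture, and
\[ (1-\eps)x_0-\tau=\mu-\nu \]
for some convex combination $\mu\gives\nu$ of the chosen transitions. Take an integer $n$ with $\mu/n\le\eps\pi$, and define
\[ m_j=\eps\pi+\Big(1-\frac jn\Big)(1-\eps)x_0+\frac jn\,\tau,\qquad j=0,\dots,n. \]
Then $m_j\ge\mu/n$ and $m_{j+1}=m_j-\mu/n+\nu/n$, so $m_j\gives m_{j+1}$. Altogether,
\[ x_0\Rightarrow m_0\gives m_n=\eps(\pi+\alpha)+(\eta\gamma-\eps\alpha')\gives\eta\gamma\gives0. \]
Thus $x_0$ is good, and Proposition~\ref{prop:protocol} gives the protocol.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We showed that the optimal bias of quantum strong coin-flipping is a minimum, attained by one finite protocol. The growth in the number of rounds in earlier constructions comes from their use of weak coin-flipping, and is not inherent in the task.

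The main open problem is to determine the least number of messages in an optimal protocol, and to write one down. We expect the protocols underlying our proof to be large. The transitions in Lemmas~\ref{lem:pair} and~\ref{lem:removal} involve only small matrices, however, and may be useful building blocks for a computational search like that of~\cite{NST14}.

We have also left open which non-algebraic flags are attained exactly, and whether the optimal bound for bit-commitment~\cite{CK11} is attained by a finite protocol.

\appendix

\section{From moves to protocols}\label{app:protocol}

\begin{proof}[Proof of Proposition~\ref{prop:protocol}]
At a configuration $(Q,R)$, honest players hold the state
\[ \sum_jQ_\h^{1/2}e_j\otimes R_\h^{1/2}e_j. \]
Its squared norm is the weight, which is $1$ throughout. Initially both registers are one-dimensional.

Each move is implemented by contractions. A player applies a contraction by dilating it to a unitary and keeping a qubit that records failure. A player who finds a recorded failure in the final measurement aborts. The maps below are extended by zero off the stated domains.

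For her message, Alice applies the isometry
\[ Q_\h^{1/2}\chi\mapsto\sum_m(Q'_\h)^{1/2}(\chi\otimes e_m)\otimes e_m \]
and sends the last register, which Bob stores. This produces the state of the next configuration. Bob's messages are symmetric.

For a reduction, the players apply
\[ Q_\h^{1/2}\chi\mapsto(Q'_\h)^{1/2}L^\T\chi,\qquad R_\h^{1/2}\chi\mapsto(R'_\h)^{1/2}N^\T\chi. \]
The defining inequalities make these well-defined contractions. Since $N^\T L=\id$, they produce the state of the next configuration. That state has norm $1$, so honest players never fail.

At the end the state is $\sum_c\sqrt{p_c}\,e_c\otimes e_c$, and both players measure in the standard basis.

Now let Bob cheat; we may assume his operations are isometries. By induction, the branch in which Alice has not failed has the form $(Q_\h^{1/2}\otimes\id)\xi$, where the second factor is Bob's space and
\[ \|(Q_c^{1/2}\otimes\id)\xi\|^2\le z_c\qquad\text{for } c\in\{0,1\}. \]
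This holds initially, with $\xi$ Bob's state. His operations and messages do not change the left side. Alice's message replaces $\xi$ by $\xi\otimes\sum_me_m\otimes e_m$, which preserves it because $\tr_MQ'_c=Q_c$. A reduction replaces $\xi$ by $(L^\T\otimes\id)\xi$, which cannot increase it because $LQ'_cL^\T\preceq Q_c$.

In the last configuration $Q_c^{1/2}=e_ce_c^\T Q_\h^{1/2}$, so the left side is the probability that Alice outputs $c$. Thus $P^*_{\rB,c}\le z_c$, and symmetrically $P^*_{\rA,c}\le y_c$.

Theorem~\ref{thm:kitaev} gives $p_c\le P^*_{\rA,c}P^*_{\rB,c}\le z_cy_c$. Both outer terms sum to $1$ over $c$, so equality holds everywhere.
\end{proof}

\section{Proof of the removal lemma}\label{app:removal}

A reduction lowers $z_0$ to $p$, so it suffices to treat the flag $s=(p,\zeta;0,1/\zeta)$. For a small rational $\eps>0$, fix
\[ Z_0=\begin{bmatrix}p&\eps\\ \eps&p\end{bmatrix},\qquad Z_1=\begin{bmatrix}\zeta&0\\0&1\end{bmatrix},\qquad Q=(\id,Z_0,Z_1). \]
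Let $\calR$ be the space of triples $R$ with $R_\h=R_0Z_0+R_1Z_1$. The symmetry of $R_\h$ is one nontrivial linear condition on $(R_0,R_1)$, so $\dim\calR=5$.

\paragraph{Triples of rank one.}
If $(y_0Z_0+y_1Z_1)\varphi=\varphi$, then
\[ T(y,\varphi):=(1,y_0,y_1)\,\varphi\varphi^\T \]
belongs to $\calR$. Call it \emph{tame} if $y\in K^2$ is positive and $y_cZ_c\prec\id$ for some $c$. We use two facts.
\begin{itemize}
\item[(1)] If $T(y,\varphi)$ is tame, then $(Q,T(y,\varphi))$ leads to a mixture on $\calN$.
\item[(2)] If $\varphi,\varphi'$ are linearly independent and $y,y'\ge0$, then $(Q,T(y,\varphi)+T(y',\varphi'))$ can be reached from a mixture of two flags. The first has line $y$ and point $z_c=\varphi^\T Z_c\varphi/\|\varphi\|^2$, and the second is analogous.
\end{itemize}

For (1), say $y_1Z_1\prec\id$. Write $y_0Z_0+y_1Z_1=\id+\kappa\chi\chi^\T$ with $\chi\perp\varphi$. Put $E'=y_1Z_1$. Put $E=y_0Z_0$ if $\kappa\le0$, and $E=\id-E'$ otherwise. Then $E,E'\succ0$, and a reduction lowers $Q$ to $(E+E',E/y_0,E'/y_1)$.

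For $a>0$ near $0$ and $b<1$ near $1$, the matrices~\eqref{eq:two} are PSD. The lowered triple equals $\sum_{t\in\{a,b\}}(1,t/y_0,(1-t)/y_1)P_t$. Splitting and merging gives two flags of $X$ on the line $y$.

For (2), let $N$ have columns $\varphi,\varphi'$, and let $L=(N^\T)^{-1}$. This reversible reduction makes Bob's triple diagonal. The two flags form the diagonal part of the resulting configuration, and we superpose.

\paragraph{Producing an arbitrary triple.}
We next prove the following.
\begin{itemize}
\item[(3)] For every PSD triple $R\in\calR$, there are mixtures $\nu_1,\nu_2$ on $\calN$ with $\nu_1\Rightarrow(Q,R)\oplus\nu_2$.
\end{itemize}
For $\varphi=(1,\tau)$ put
\[ n_0=(1-\zeta)\tau,\qquad n_1=\eps(\tau^2-1),\qquad n_\h=n_1+(1-\zeta)(\eps+p\tau). \]
One checks that $(n_0Z_0+n_1Z_1)\varphi=n_\h\varphi$, so $\Gamma(\tau):=(n_\h,n_0,n_1)\varphi\varphi^\T$ lies in $\calR$. Its entries span the polynomials in $\tau$ of degree at most $4$. Hence its values span $\calR$.

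On each of the intervals $I_+=(1,\infty)$ and $I_-=(-1,-\eps/p)$, the three numbers $n_\h,n_0,n_1$ have the sign of the subscript, and $n_1/n_\h<1$. So for rational $\tau\in I_\pm$, the triple $\pm\Gamma(\tau)$ is tame.

Fix rational $\tau_\pm\in I_\pm$. We claim that $R^*=\Gamma(\tau_+)-\Gamma(\tau_-)$ is an interior point of the cone in $\calR$ generated by these tame triples. Otherwise a supporting functional, composed with $\Gamma$, is a nonzero polynomial of degree at most $4$ that is nonnegative on $I_+$, nonpositive on $I_-$, and zero at $\tau_\pm$. Both zeros are double, so it is a multiple of $(\tau-\tau_+)^2(\tau-\tau_-)^2$. This contradicts the signs.

Therefore $R^*$ is the sum of a positive multiple of $R$ and finitely many tame triples. Produce $(Q,R^*)$ by (2), split, and apply (1). Rescaling gives (3).

\paragraph{A linear relation.}
Let $b_0=Z_0^{-1}e_1$, with entries $b'=p/(p^2-\eps^2)$ and $b''=-\eps/(p^2-\eps^2)\ne0$. Put
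\[ \theta=\frac{b'-1}{\zeta b'},\qquad\sigma=\frac{(1-\zeta)(b'-1)}{\zeta}\enspace. \]
As $\eps\to0$ these tend to $(1-p)/\zeta$ and $\sigma(p,\zeta)$. So both lie in $(0,1)$ when $\eps$ is small.

The vectors $g_0=e_1$ and $g_1=b_0-e_1$ define a $\sigma$-block $(Q,R^\sigma)$, with $b_1=(\theta b',b'')$. Its charge is $b'-1>0$. Consider also
\[ T^{\mathrm t}=T\big(((1-\zeta)b',1),b_0\big),\qquad T^{\mathrm s}=T\big((0,1/\zeta),e_1\big),\qquad T^{\mathrm f}=T\big((0,1),e_2\big). \]
The first is tame for small $\eps$, since $(1-\zeta)b'Z_0\to(1-\zeta)\id$. The reduction $L=N=e_2$ takes $(Q,T^{\mathrm f})$ to $\mathsf f_1$.

Define $R^{\mathrm s}=T^{\mathrm t}+\zeta\theta(1-\theta)b'^2\,T^{\mathrm s}$. Then
\begin{equation}\label{eq:relation}
R^\sigma+R^{\mathrm s}=(1+\theta)\,T^{\mathrm t}+(1-\theta)b''^2\,T^{\mathrm f}.
\end{equation}
In component $0$ this says $\sigma=\theta(1-\zeta)b'$. In component $1$ it says
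\[ b_1b_1^\T+\theta(1-\theta)b'^2\,e_1e_1^\T=\theta\,b_0b_0^\T+(1-\theta)b''^2\,e_2e_2^\T, \]
which holds entry by entry. These two components determine the third.

\paragraph{Removing the flag.}
By (2), a multiple of $s$ and a multiple of a flag in $\calN$ together produce $(Q,R^{\mathrm s})$.

Components $\h$ and $1$ of $R^{\mathrm s}$ are positive definite. Component $0$ of both $R^{\mathrm s}$ and $R^\sigma$ is a positive multiple of $b_0b_0^\T$. So the segment from $R^\sigma$ to $R^{\mathrm s}$ extends a little beyond $R^{\mathrm s}$ within the PSD triples of $\calR$.

Apply the mirror image of Lemma~\ref{lem:segment}(b) to the extended segment. Let $a$, $b$ and $t$ correspond to $R^\sigma$, $\frac12(R^\sigma+R^{\mathrm s})$ and $R^{\mathrm s}$. Fact (3) supplies the required multiple of $C(m)$. Apart from flags in $\calN$, we are left with multiples of $(Q,R^\sigma)$ and $(Q,R^\sigma+R^{\mathrm s})$.

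By~\eqref{eq:relation} and (1), the second leads to flags in $\calN$ and a final flag. For the first, choose a rational $r\in(\sigma,1)$, and define the $K$-point $z$ by $1-1/z_0=r$ and $1-1/z_1=\sigma/r$. Then $G(z)\in\calN$ is a multiple of a $\sigma$-block of negative charge. By Lemma~\ref{lem:pair}, $(Q,R^\sigma)$ is good together with a multiple of $G(z)$.

Collect the flags of $\calN$ that were consumed into $\nu$, and those produced into $\nu'$. After rescaling, $s+\nu\gives\nu'$. \qed

\section{Proof of Lemma~\ref{lem:circuit}}\label{app:circuit}

We realize the map $t\mapsto\beta t\bmod1$ by splits. For a large integer $n$, use affine coordinates $(\xi,\eta)$ given by
\[ z_0=\frac\xi8,\qquad z_1=\frac32-\frac\xi8-\frac{\eta}{8n}\enspace. \]
Slopes below refer to these coordinates. The line $\eta=t\xi+c$ has $b=1+t/n$ and $v=\frac32-\frac c{8n}$.

All points used below have $0\le\xi\le7$, and all values of $\eta$ and all finite slopes are bounded independently of $n$. So for large $n$ the points have $z_1>0$, and the non-vertical lines have $y$ close to $(\frac23,\frac23)$. About a fixed point, $w$ increases with the slope, and the vertical line is the end $w=1$.

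\paragraph{One circuit.}
Start from a flag on the line $\eta=t\xi$, with $t\in K\cap[0,1)$, at a point with $0<\xi\le1$. Put
\[ d=\lfloor\beta t\rfloor,\qquad t''=\beta t-d,\qquad t'=4+\frac{t''}9,\qquad m=\frac52-\frac{t''}3\enspace. \]
Perform the following six splits. Each time, set the first flag aside and continue with the second.
\begin{enumerate}
\item Along the line, split into $(0,0)$ and the point with $\xi=7/(t'-t)\in(1,3)$. That point lies on the line of slope $t'$ through $(0,-7)$. It also lies on the line
\[ \ell_d:\quad(36-d)\,\xi+(\beta-9)\,\eta=63, \]
whose slope is $t-63/((\beta-9)\xi)<t$.
\item About the point, split into $\ell_d$ and the line of slope $t'>t$.
\item Along the line, split into $(0,-7)$ and $(3,\,5+t''/3)$.
\item About the point, split into the vertical line and the line of slope $m<t'$. The latter passes through $(4,\frac{15}2)$ and $(1,t'')$.
\item Along the line, split into $(4,\frac{15}2)$ and $(1,t'')$.
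\item About the point, split into the vertical line and the line of slope $t''<m$.
\end{enumerate}
We are back in the starting situation, with $t''$ in place of $t$. Because of step 5, at most a third of the weight remains.

\paragraph{The set $A$.}
The flags set aside lead to a finite set that does not depend on $t$.
\begin{itemize}
\item In steps 1 and 3 we have $z_0=0$, and $y_1$ is one of two rational numbers near $\frac23$. Lower $y_0$ to $\frac12$; the result is removable.
\item In steps 4 and 6 we have $y_1=0$, $z_0\in\{\frac18,\frac38\}$ and $z_1>1$. Lower $z_1$ to $\frac{15}{16}$; the result is removable.
\item In step 2, split along $\ell_d$ into the points with $\xi=1$ and $\xi=3$. There are finitely many digits $d$.
\item In step 5, split about the point into the slopes $2$ and $3$.
\end{itemize}
Make a second copy of the construction, translated by $(0,-\frac14)$. Let $A$ be the resulting finite set for both copies.

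Let $o$ be the flag of slope $\frac12$ at $(\frac12,\frac18)$; it has $u=16$. The lines from this point to the \emph{base points} $(0,0)$ and $(0,-\frac14)$ have slopes $\frac14$ and $\frac34$. So for a small neighbourhood $V$ of $o$, every flag in $V$ at a $K$-point splits into two flags from which circuits can start.

\paragraph{The set $\Psi_D$.}
Choose a multiple $D_0$ of $32n$ for which $o$ is a $D_0$-flag, and let $D$ be a multiple of $D_0$. A line of slope $t$ through a base point is a $D$-line exactly when $t\in\Lambda:=(n/D)\OK$. This holds if the line contains a $D$-point, since $b=uv-a$. For the two lines through any given $K$-point, it holds for some $D$.

The set $\Lambda$ contains the integers and is closed under multiplication by $\beta$, so circuits preserve it. We now use the argument behind the periodicity of expansions in a Pisot base~\cite{Sch80}. Let $\vartheta<1$ be the largest $|\iota(\beta)|$ over the other embeddings $\iota$. Then
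\[ |\iota(t'')|\le\vartheta\,|\iota(t)|+\beta. \]
So after sufficiently many circuits, the slope stays in the finite set
\[ \{t\in\Lambda\cap[0,1):\ |\iota(t)|\le1+\beta/(1-\vartheta)\text{ for all }\iota\}. \]
Let $\Psi_D$ consist of the flags $\tilde G(y)$, for the lines $y$ through a base point with slope in this set.

Run circuits until the slope lies in this set and the remaining weight is below $\eps$. The remaining flag, on a line $y$, has $\xi=1$. The point of $\tilde G(y)$ is near $z=(\frac34,\frac34)$, where $\xi=6$. So a last split along $y$, into the base point and $\tilde G(y)$, completes the proof. \qed

\section{Proof of the five-point inequality}\label{app:five}

\paragraph{Growth.}
The maps $(z_c,y_c)\mapsto(e^{s_c}z_c,e^{-s_c}y_c)$, for $s\in\R^2$, preserve $w$ and send fibres to fibres. Hence they preserve $\calF$. Let $B_r$ be the compact set of flags with $\frac14\le w\le\frac34$ and $|\log z_0|,|\log z_1|\le r$.

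Consider the flags having a neighbourhood on which $|F|\le C\sup_{B_1}|F|$ for all $F\in\calF$, with $C$ depending only on the neighbourhood. They form a nonempty open set. By~\eqref{eq:rep} and~\eqref{eq:harnack} it contains every fibre it meets, so it is $X$.

By compactness, $\sup_{B_2}|F|\le C\sup_{B_1}|F|$ for all $F\in\calF$. Applying this to translates of $F$ gives $\sup_{B_{r+1}}|F|\le C\sup_{B_r}|F|$ for $r\ge1$. Thus $F$ grows at most exponentially in $r$.

\paragraph{Analytic continuation.}
For $s\in\R^2$, let $f^\rB_s$ be the restriction of $F$ to the fibre of the point $(e^{s_0},e^{s_1})$. Let $f^\rA_s$ be its restriction to the fibre of the line $(e^{-s_0},e^{-s_1})$. With $\ell(w)=(\log w,\log(1-w))$, we have $f^\rA_s(w)=f^\rB_{s+\ell(w)}(w)$.

By~\eqref{eq:rep} and~\eqref{eq:harnack}, the holomorphic extensions of these functions are $O(e^{C|s|})$, locally uniformly on $\Omega$. They are continuous in $s$ by Vitali's theorem. Convolve them with the entire function $g(s)=(\pi\eps)^{-1}\exp(-(s_0^2+s_1^2)/\eps)$:
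\[ H^\bullet(w,s)=\int_{\R^2}g(s-s')\,f^\bullet_{s'}(w)\,ds',\qquad\bullet\in\{\rA,\rB\}. \]
Both functions are holomorphic on $\Omega\times\C^2$. With principal logarithms,
\begin{equation}\label{eq:charts}
H^\rA(w,s)=H^\rB(w,s+\ell(w)).
\end{equation}
This holds for real arguments by a change of variable, and hence everywhere by the identity theorem.

\paragraph{The curve.}
The polynomial $P$ is quadratic, with leading coefficient $1+r_1+r_2-q_1-q_2>0$. It has one root in $(r_1,q_1)$ and one in $(r_2,q_2)$. The function $w=P_0/P$ has negative residues at both, and positive slope at infinity. It therefore preserves the upper and lower half-planes, and $w'>0$ on the real line away from the poles.

The complement of the arcs in $\R\cup\{\infty\}$ consists of three closed \emph{gaps}: the inner gaps $[r_1,q_1]$ and $[r_2,q_2]$, and the outer gap from $1$ through $\infty$ to $0$. The function $\kappa=1/(w-\frac12)$ maps each gap bijectively onto $[-2,2]$, and is a holomorphic coordinate near it.

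Off the gaps, both $t$ and $w(t)$ lie in $\Omega$. There we define the holomorphic function
\[ H(t)=H^\rB(w(t),\log z(t)). \]
Near each gap we can write $H=H^\bullet(w,s)$, where $s$ is holomorphic across the gap and \emph{real on it}.
\begin{itemize}
\item For the inner gaps take $\bullet=\rB$ and $s=\log z(t)$.
\item For the outer gap take $\bullet=\rA$ and $s=-\log y(t)$. Here $y$ is finite and positive on the whole gap, including $\infty$. The branches agree with~\eqref{eq:charts}: the numbers $z_0$ and $w$ lie in the same half-plane, as do $z_1$ and $1-w$, so both entries of $\log z-\ell(w)$ have imaginary part in $(-\pi,\pi)$.
\end{itemize}

\paragraph{Residues.}
The form $P\,dt/\Pi$ is holomorphic near each gap and vanishes where $\kappa=0$. Write it there as $\kappa\,k(\kappa)\,d\kappa$, with $k$ holomorphic. Explicitly,
\[ k=\frac{P_0-P_1}{2\,\Pi\cdot d\kappa/dt}\enspace. \]
On $(-\infty,0]$, $[r_1,q_1]$, $[r_2,q_2]$ and $[1,\infty)$, both $P_0-P_1$ and $\Pi$ have the signs $-,+,-,+$. Also $d\kappa/dt<0$. So $k\le0$ on all three gaps.

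Let $m_{s'}$ be the measure that represents $f^\bullet_{s'}$ in~\eqref{eq:rep}. Then
\[ \kappa\,f^\bullet_{s'}\big(\tfrac12+\tfrac1\kappa\big)=(\text{an affine function of }\kappa)-\int\frac{dm_{s'}(\kappa')}{\kappa-\kappa'}\enspace. \]
Integrate over a small positively oriented contour around a gap. By Fubini's theorem and Cauchy's formula,
\[ \frac1{2\pi i}\oint H\,\frac{P\,dt}{\Pi}=-\int_{\R^2}\int_{[-2,2]}g\big(s(\kappa')-s'\big)\,k(\kappa')\,dm_{s'}(\kappa')\,ds'\ \ge\ 0, \]
because $s(\kappa')$ is real and $g$ is positive at real arguments.

The only other singularities on the sphere are the simple poles $t_j$. The residue theorem therefore gives
\[ \sum_{j=1}^5\frac{P(t_j)}{\Pi'(t_j)}\,H(t_j)\le0. \]
The coefficients have the signs $+,+,-,+,+$. Finally, $H(t_j)\to F(x(t_j))$ as $\eps\to0$, by the continuity and the growth bound. This proves Lemma~\ref{lem:five}. \qed

\end{document}
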